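# The Price of Sleeping in an Online Recommendation System: Minimax Log Loss for Every Symmetric Availability Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—Truong, Kiyavash and Borkar studied recommendation from $N$ experts whose availability is random and symmetric. They bounded the log-loss regret to the best available expert by $\ln N$ when the most accurate expert never sleeps. We determine what replaces this bound when experts do sleep. Assume that rounds are i.i.d., availability is independent of the data, and predictions lie in $[\varepsilon,1-\varepsilon]$. For every symmetric availability law, we give a formula for the minimax regret at the worst horizon, up to factors depending only on $\varepsilon$. With exactly $k\ge2$ experts awake it is $(N/k)\ln N$. Random pairs therefore force regret of order $N\ln N$, as much as a fully adversarial environment. The lower bounds hold for every algorithm and use only binary predictions.**

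## I. INTRODUCTION

A recommendation system rarely hears from all of its experts about the same object. In the model of Truong, Kiyavash and Borkar [1], a random set of experts is awake at each round. Its law is invariant under permutations, and it is independent of the predictions. The system combines the predictions it receives and is charged log loss.

Section V of [1] bounds the regret to the best available expert by $\ln N$, assuming that the most accurate expert is always awake. Under symmetry, this means that nobody ever sleeps. We ask how far the bound extends to other symmetric laws, allowing any algorithm. For i.i.d. rounds and predictions in $[\varepsilon,1-\varepsilon]$, we obtain the following.

- We prove a lower bound for every symmetric law. It is an explicit integral of two truncated moments of the number of awake experts. One family of examples forces the system to sort the experts, and another forces it to search for a few good ones.
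- We match this bound up to factors depending only on $\varepsilon$. The upper bound is nonconstructive and allows the algorithm to know the law and the horizon. It also holds for arbitrary fixed sequences of predictions and outcomes.
- For experts that wake independently with probability $\rho$, we give an explicit rule with regret at most $\rho^{-1}\ln N$. The constant $1$ cannot be improved uniformly in $\varepsilon$ and $N$.

The answer is not determined by how often each expert is awake. With availability about $1/\ln N$, one symmetric law permits regret of order $\ln N$, while another forces $\ln^2N$.

Section II reviews earlier work, and Section III states the main theorem. Sections IV and V prove its two directions. Section VI treats particular laws, and Section VII concludes.

## II. RELATED WORKS

The update used in [1] is the specialist rule of Freund et al. [2], which has regret at most $\ln N$ to each expert on that expert's awake rounds. Guarantees of this kind do not in general control regret to the best ranking of the experts [3]. Kleinberg et al. [4] introduced the ranking benchmark and found the adversarial rate $\sqrt{TN\ln N}$ for linear losses. Their device of treating each ranking as an expert gives log-loss regret at most $\ln N!$ for any availability.

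Kanade et al. [5] and Neu and Valko [6] studied stochastic availability with linear losses. When only awake experts are observed, and each is awake with probability at least $\rho$, the bound in [6] is $O(\sqrt{T\ln N/\rho})$. For horizon-independent log-loss regret, we know of no earlier result locating the answer for a general symmetric law between the classical $\ln N$ and $\ln N!$.

Our lower bounds use the standard two-point and second-moment methods; see [7]. The upper bound follows the information-theoretic analysis of Russo and Van Roy [8], combined with minimax duality as in [9]. Lemma 5 is a relative of the Diaconis–Graham inequality [10] and its weighted versions [11]. We prove it by the path comparison method of [12].

## III. SETTING

Fix $\varepsilon\in(0,1/2)$ and $N\ge2$. The pairs $(x_t,y_t)\in[\varepsilon,1-\varepsilon]^N\times\{0,1\}$ are i.i.d. with an unknown law $P$. Different experts may be correlated. The awake sets $E_t\subseteq[N]$ are i.i.d., independent of these pairs, and have a permutation-invariant law $\Gamma$.

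At round $t$ the algorithm sees $E_t$ and $(x_t^i)_{i\in E_t}$, predicts $\hat y_t$, and then sees $y_t$. The loss is $l(x,y)=-y\ln x-(1-y)\ln(1-x)$. Empty rounds are not charged. By convexity, it suffices to consider deterministic algorithms with predictions in $[\varepsilon,1-\varepsilon]$.

For a ranking $\sigma$, let $\sigma(A)$ be the first member of $A$. Define
$$R_T=\max_\sigma\mathbb E\sum_{t=1}^T\Big[l(\hat y_t,y_t)-l\big(x_t^{\sigma(E_t)},y_t\big)\Big],\qquad V(\Gamma)=\sup_T\ \inf_{\text{algorithm}}\ \sup_P R_T .$$
The maximum is attained by following the awake expert of least expected loss.

The formula for the "current best" expert in [1] selects the awake expert of least total loss through round $t$. On any fixed set $A$, this choice has total loss at most that of every member of $A$, by the be-the-leader lemma [13, Lemma 3.1]. Averaging over $A$ shows that our lower bounds apply to that comparator too.

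Let $K=|E_t|$ if $|E_t|\ge2$, and $K=0$ otherwise. Assume $\Pr(K\ge2)>0$. Functions of $K$ inside expectations are taken to vanish at $K=0$. Put
$$b(u)=\mathbb E[K\min(K,u)],\qquad F(\Gamma)=N\int_1^N\frac{\mathbb E\min(K,u)}{b(u)}\,\frac{du}{u}.\tag{1}$$
The symbols $\lesssim$ and $\asymp$ hide factors depending only on $\varepsilon$.

**Theorem 1.** *In this setting, $V(\Gamma)\asymp F(\Gamma)$ for every $N\ge2$ and every symmetric $\Gamma$. The lower bound needs only predictions in $\{\varepsilon,1-\varepsilon\}$. The upper bound also holds for every fixed sequence $(x_t,y_t)_{t\le T}$.*

We split $F$ into a sorting term and a searching term. Sums over $m$ run over $1,2,4,\dots$. Let
$$c(m)=\frac{N^2}{b(N/m)},\qquad F_1=\mathbb E\Big[\frac KN\sum_{m\le N/K}c(m)\Big],\qquad F_2=\frac{N\,\mathbb E\ln K}{\mathbb EK}.$$
The function $b$ is nondecreasing, and $b(u)/u$ is nonincreasing and at most $\mathbb EK$. Hence $c(m)\le c(2m)\le2c(m)$.

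**Lemma 1.** *We have $F\asymp F_1+F_2$. Moreover,*
$$N\,\mathbb E\frac{K\ln K}{b(K)}\lesssim F_2,\qquad 1\le\frac{N\Pr(K\ge2)}{\mathbb EK}\lesssim F_1.\tag{2}$$

*Proof.* Choose $k_0\ge2$ so that $\mathbb E[K;K\le k_0]$ and $\mathbb E[K;K\ge k_0]$ are both at least $\mathbb EK/2$. For $k\le k_0$ we have $b(k)\ge k\,\mathbb EK/2$, so these values contribute at most $2F_2$ to the first expression in (2).

For $k\in[v,2v)$ we have $b(k)\ge v^2\Pr(K\ge v)$, so this range contributes at most $2N\ln(2v)/v$. Summing over $v=k_0,2k_0,4k_0,\dots$ gives $O(N\ln k_0/k_0)$. This is $O(F_2)$, because $\ln k\gtrsim k\ln k_0/k_0$ for $2\le k\le k_0$.

For the last inequality in (2), keep the largest $m$ in $F_1$ and use $b(u)\le u\,\mathbb EK$.

Finally, extending the integral (1) to $2N$ changes it by a bounded factor. Splitting it at $u=K$ gives
$$F\asymp N\,\mathbb E\Big[K\int_K^{2N}\frac{du}{u\,b(u)}\Big]+N\,\mathbb E\int_1^K\frac{du}{b(u)} .$$
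The first term is comparable to $F_1$. The second lies between $F_2$ and the first expression in (2). □

## IV. LOWER BOUND ON LOSS

In our examples each round has a fair bit $z$, and $y$ is $z$ flipped independently with probability $\varepsilon$. An expert *votes* $1$ by predicting $1-\varepsilon$, and votes $0$ by predicting $\varepsilon$. A vote is *right* if it equals $z$. A right vote has expected loss $H(\varepsilon)$, the binary entropy. A wrong vote costs an additional $\lambda=(1-2\varepsilon)\ln\frac{1-\varepsilon}{\varepsilon}$.

Suppose a vote known to the algorithm is wrong with probability $a$, given the algorithm's information. The algorithm's expected gain over that vote is at most
$$\mathrm{KL}\big(\mathrm{Ber}(\varepsilon+(1-2\varepsilon)a)\,\|\,\mathrm{Ber}(\varepsilon)\big)\le\min(\lambda a,\ a^2/\varepsilon),\tag{3}$$
by convexity and the $\chi^2$ bound.

These gains are the main obstacle. An algorithm that beats the best expert even slightly at each round eventually recovers its cost of learning. Both constructions keep the gains small by using the quadratic bound in (3).

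### A. Sorting the experts

**Lemma 2.** $V(\Gamma)\gtrsim F_1$.

*Proof.* Draw a ranking $\sigma$ uniformly. Let $M$ be the largest power of two not exceeding $N$. A *node of size $m$* is a dyadic interval of ranks $(s,s+m]\subseteq(0,M]$.

At each round, draw a set of ranks independently of $z$. Exactly the experts with these ranks vote wrongly. The possible sets are arranged in classes $e=0,1,2,\dots$. Class $0$ contains $\emptyset$, and class $1$ contains $(M,N]$. Then, for $m=M,M/2,\dots,2$ in turn, append two classes:

- the *mask class*, consisting of the nodes of size $m$;
- the *split class*, containing $(s+m/2,s+m]$ and $(s+m/2,N]$ for each node $(s,s+m]$.

Each set of class $e\ge1$, counted with multiplicity, has probability $\nu_e=\xi^{1-2^{-e}}$. Class $0$ has the remaining probability, and we put $\nu_0=1$. We let $\xi\to0$ with $N,\Gamma,\varepsilon$ fixed. Then
$$\nu_e=o(\nu_{e-1}),\qquad\nu_e^2/\nu_{e-1}=\xi=o(\nu_e).$$
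For a node $(s,s+m]$, the set $(s+m,N]$ occurs before both classes of size $m$. So does $(s,N]$ if $s>0$.

*The algorithm cannot gain.* Suppose a set of class $e$ makes the first awake expert wrong. The same awake votes then arise from an earlier class, with $z$ reversed. Use $\emptyset$ if the set ends at $N$, and $(s+m,N]$ if it ends at $s+m$.

Fix an awake set and a vote vector on it. Let $p$ be the probability of that vector, and $a$ the conditional probability that the first awake expert is wrong. If $e$ is the earliest class contributing to $a$, then $pa=O(\nu_e)$ and $p=\Omega(\nu_{e-1})$. Thus
$$pa^2=O(\xi).\tag{4}$$
By (3), each awake set and vote vector contributes at least $-O(\xi)$ to the regret of a round. Our horizon will be $o(1/\xi)$, so all negative contributions total $o(1)$.

*Swaps are hard to detect.* Fix $m$, and let $\nu$ be the probability of each set in its split class. Take experts $i,h$ in the first and second halves of one node. Let $\tilde\sigma$ be $\sigma$ with $i$ and $h$ exchanged.

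The swap changes only this node's two split sets and sets of later classes. The latter have total probability $o(\nu)$. Consider the squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$ between the two laws of one round's observations, given its awake set $B$.

- If $B$ contains neither $i$ nor $h$, the distance is zero.
- If $B$ meets the node in one expert, the distance is $o(\nu)$. Indeed, every vote vector produced by the two split sets is also produced by $\emptyset$, $(s,s+m]$, $(s+m,N]$, or $(s,N]$ with $s>0$. With either value of $y$, it has probability much larger than $\nu$, and the swap changes that probability by $O(\nu)$.
- Otherwise, the distance is at most $4\nu+o(\nu)$.

The last case has probability at most $2\,\mathbb E[\frac KN\min(1,\frac{mK}N)]=2m/c(m)$. So the squared distance per round is at most $9\nu m/c(m)$ for small $\xi$. Up to time
$$T_m=\frac{c(m)}{36\,\nu m},$$
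the histories under $\sigma$ and $\tilde\sigma$ are therefore within total variation $1/2$.

*An undetected swap is costly.* Call $(\sigma,A)$ *critical* if the first node of size $m$ meeting $A$ contains exactly two members of $A$, with $i$ in its first half and $h$ in its second. Consider the vector in which $i$ votes $1$ and the rest of $A$ votes $0$.

Under $\sigma$, this vector arises from $(s+m/2,N]$ with $z=1$. Under $\tilde\sigma$, it arises from $(s+m/2,s+m]$ with $z=0$. It has probability at least $\nu/2$ in both cases. By (4), the conditional probability of $y=1$ tends to $1-\varepsilon$ under $\sigma$ and to $\varepsilon$ under $\tilde\sigma$.

Any prediction on this vector has regret at least $\ln2-H(\varepsilon)-o(1)$ in one of the two cases. For fixed $A$, the swap is an involution on critical rankings. Hence each round $t\le T_m$ has average regret $\gtrsim\nu\Pr(\text{critical at }m)$. The windows $(T_m/2,T_m]$ are disjoint for small $\xi$. Taking the horizon $\lceil T_2\rceil$ and letting $\xi\to0$ yields
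$$V\gtrsim\sum_{2\le m\le M}\frac{c(m)}m\Pr(\text{critical at }m).\tag{5}$$

Given $K=k\ge2$, criticality occurs at the $q$th node with probability
$$\frac{m^2}4\binom{N-qm}{k-2}\Big/\binom Nk .$$
If $qm\le N/(2k)$, a union bound gives $\binom{N-qm}{k-2}\ge\frac12\binom{N-2}{k-2}$, so this probability is at least $m^2k^2/(16N^2)$. Summing over $q$ gives at least $mk/(64N)$ whenever $2\le m\le N/(2k)$. For $m=2$ and $k>N/4$, the term $q=1$ gives the same bound.

Thus (5) is at least a constant times $\mathbb E[\frac KN\sum c(m)]$, with the sum over $2\le m\le\max(2,N/(2K))$. Since $c(m)\le c(2m)\le2c(m)$, this is $\gtrsim F_1$. □

### B. Searching for good experts

The size $K$ may range over many scales. We therefore run many searches at once, each aimed at one range of sizes.

**Lemma 3.** $V(\Gamma)\gtrsim F_2$.

*Proof.* We choose a small $\alpha\le1/4$ and then a large $j_0$, both depending only on $\varepsilon$. Put
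$$\beta=\alpha^2,\quad k_j=\exp\big((5/4)^j\big),\quad\gamma_j=k_j^{-1/2},\quad\bar\rho=\frac{\mathbb EK}N,\quad t_j=\frac{\beta^2\ln k_j}{8\bar\rho}.$$
Use the indices $j\ge j_0$ with $k_j\le N$ that lie in one residue class modulo $5$.

*The example.* Each expert independently joins group $j$ with probability $\gamma_j$, and joins no group with the remaining probability. Each member of group $j$ is independently *good* with probability $\gamma_j$. The comparator ranks groups by decreasing index, puts good members first within each group, and puts ungrouped experts last.

A round has type $j$ with probability $t_j/T$, and type $0$ otherwise. Draw a fair bit $w$. In type $0$, $z=w$ and everyone votes $w$. In type $j$, $z\ne w$ with probability $\alpha$, and the votes are as follows.

- Groups above $j$, and good members of group $j$, vote $z$.
- Other members of group $j$ vote $w$, flipped independently with probability $\beta$.
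- Everyone else votes $w$.

We let $T\to\infty$ and give the algorithm extra information. It knows the groups, but not who is good. After each round with $K\ge2$, it learns the type, $w$ and $z$. Call a round *announced* if $K\ge2$, its type is $j\neq0$, and some expert from a group of index at least $j$ is awake. In such a round the algorithm learns $j$ and $w$ before predicting.

In an unannounced round, the comparator is wrong with conditional probability $O(1/T)$, even given who is good. By (3), these rounds contribute at least $-O(1/T)$ in total.

The observation in a singleton round has $\chi^2$ divergence $O(T^{-2})$ from its type-$0$ law. Replacing all such observations by type-$0$ observations changes the law of the history by $o(1)$ in total variation. The expected number of announced rounds stays bounded, so their regret changes by $o(1)$. We may thus treat singleton rounds as uninformative.

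*The posterior.* Fix a type-$j$ round with $K=k\ge2$. Only past type-$j$ rounds depend on who is good in group $j$. Given the past, its members are independently good, with probabilities $\pi_i\le\gamma_j\beta^{-n_i}$. Here $n_i$ counts past type-$j$ rounds with $K\ge2$ in which $i$ was awake.

The count $n_i$ is binomial with mean at most $\bar\rho t_j$, so $\mathbb E\beta^{-2n_i}\le k_j^{1/8}$. Let $X=\sum\pi_i^2$, summed over awake members of group $j$. For $k<k_{j+1}=k_j^{5/4}$,
$$\mathbb EX\le k\gamma_j^3k_j^{1/8}\le k_j^{-1/8}\min(1,k\gamma_j).$$
For large $j_0$, it follows that
$$\Pr(X>\beta)\le\alpha\min(1,k\gamma_j).\tag{6}$$

*Regret in an announced round.* If a group above $j$ is awake, the comparator is right and the expected regret is nonnegative. There remains the event $\mathcal H$ that the highest awake group is $j$. It has probability at most $\min(1,k\gamma_j)$.

Let $\mathcal G$ be the event that a good member of group $j$ is awake, so $\Pr(\mathcal G^c)\le e^{-k/k_j}$. On $\mathcal H$, the comparator's expected gain over the vote $w$ is $\lambda\alpha$ if $\mathcal G$ holds, and at least $-\lambda\beta$ otherwise.

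By (3), the algorithm's expected gain over $w$ is at most $\lambda\alpha$. It is much smaller when $X\le\beta$. Let $L$ be the likelihood ratio of the current votes under $z\ne w$ against $z=w$. Expert $i$ deviates from $w$ with probability $\pi_i+(1-\pi_i)\beta$ in the first case and $(1-\pi_i)\beta$ in the second. Since $\pi_i\le\alpha$,
$$\mathbb E[L\mid z\ne w]\le\prod_i(1+2\pi_i^2/\beta)\le e^2 .$$
The posterior probability $a$ of $z\ne w$ is at most $2\alpha L$. Hence $\mathbb Ea^2=\alpha\,\mathbb E[a\mid z\ne w]\le2e^2\alpha^2$, and the gain is at most $2e^2\alpha^2/\varepsilon$.

Together with (6), this shows that for $k<k_{j+1}$ the contribution to the regret is at least
$$\lambda\alpha\Pr(\mathcal H\cap\mathcal G)-C\alpha^2\min(1,k\gamma_j),$$
where $C$ depends only on $\varepsilon$, and not on $\alpha$.

If $k_j\le k<k_{j+1}$, then $\Pr(\mathcal H\cap\mathcal G)\ge1/2$ for large $j_0$. Indeed, $\Pr(\mathcal G)\ge1-1/e$, and a higher group is awake with probability at most $k_{j+1}\sum_{j'\ge j+5}\gamma_{j'}$, which tends to zero as $j\to\infty$.

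If $k\ge k_{j+1}$, then $\Pr(\mathcal G^c)\le\alpha$ for large $j_0$. The contribution is then at least $-\lambda\alpha\Pr(\mathcal G^c)-\lambda\beta\ge-2\lambda\alpha^2$.

*Summation.* After enlarging $C$, announced rounds of type $j$ contribute at least
$$t_j\Big[\tfrac12\lambda\alpha\Pr(k_j\le K<k_{j+1})-C\alpha^2\,\mathbb E\min(1,K\gamma_j)\Big]-o(1).$$
For $k\ge2$, we have $\sum_{j\ge0}\min(1,k\gamma_j)\ln k_j=O(\ln k)$, as one sees by splitting the sum at $k_j=k^4$. Adding the bounds for the five residue classes gives
$$5V\ge\frac{\beta^2}{8\bar\rho}\Big[\tfrac25\lambda\alpha\,\mathbb E[\ln K;K\ge k_{j_0}]-C'\alpha^2\,\mathbb E\ln K\Big],$$
with $C'$ independent of $\alpha$. Choose $\alpha\le\lambda/(5C')$. Since $\mathbb E[\ln K;K<k_{j_0}]\le\Pr(K\ge2)\ln k_{j_0}$, we obtain $F_2\lesssim V+\Pr(K\ge2)/\bar\rho$. The last term is $\lesssim V$ by (2) and Lemma 2. □

## V. UPPER BOUND ON LOSS

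Round the predictions to a grid of mesh at most $\varepsilon/T$. This changes the comparator's total loss by at most $1$, which is harmless by Lemma 1. There are now finitely many choices of $(\sigma,(x_t,y_t)_{t\le T})$, and the algorithms form a compact cube on which regret is convex and continuous. By the minimax theorem, it suffices to bound the Bayes regret under an arbitrary prior on these choices.

We predict $\sum_{i\in A}\Pr(\sigma(A)=i\mid\text{past})\,x_t^i$ when $E_t=A$, and charge the regret to information gained about individual ranks.

Condition on the past and drop the index $t$. For an event $\mathcal E$ determined by $\sigma$, let $D(\mathcal E)$ be the relative entropy of the law of the round's observation given $\mathcal E$ with respect to its law without that conditioning. Define $D_{ih}(\mathcal E)$ in the same way for $(x^i,x^h,y)$. Let $r_i$ be the rank of $i$ in $\sigma$.

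**Lemma 4.** *If $|S|\le m$ and $i\notin S$, then*
$$\sum_{h\in S}D_{ih}(\mathcal E)\le4c(m)D(\mathcal E).\tag{7}$$
*For every set of ranks $I$,*
$$\sum_t\mathbb E\sum_i\Pr(r_i\in I\mid\text{past})\,D(r_i\in I)\le|I|\ln\frac N{|I|}.\tag{8}$$

*Proof.* The awake set $B$ is independent of everything else. Data processing therefore gives
$$D(\mathcal E)\ge\sum_{h\in S}\mathbb E\Big[\frac{\mathbf 1\{i,h\in B\}}{|B\cap S|}\Big]D_{ih}(\mathcal E).$$
Given $K$, the event $i,h\in B$ has probability at least $K^2/(2N^2)$. Conditional on it, $|B\cap S|$ has mean at most $1+mK/N$. By Jensen's inequality, each coefficient is at least $b(N/m)/(4N^2)$. This proves (7).

For (8), let $p_t$ be the posterior probability of $r_i\in I$. The corresponding summand is the expected increment of $p_t\ln p_t$. Its sum over time is at most $p_1\ln(1/p_1)$, where $p_1$ is the prior probability. The prior probabilities sum to $|I|$ over the experts, and concavity finishes the proof. □

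### A. Comparing two rankings

Fix $k\ge2$, and let $A$ be a uniform $k$-subset. For $1\le s<N$, put
$$\phi(x)=\binom x{k-2}\Big/\binom Nk,\qquad\delta_s=\phi(N-s-1),\qquad\theta_s=1+\frac{ks}N .$$
The expert of rank $r$ is first in $A$ with probability $\sum_{s\ge r}\delta_s$. Also,
$$\delta_s\le(k/N)^2e^{-(k-2)(s-1)/N}\lesssim(k/N)^2e^{-ks/N}.\tag{9}$$
Given rankings $\sigma',\sigma''$, say that an expert *crosses* $s$ if it is among the first $s$ in exactly one of them. Write $\sigma'_s$ for the expert of rank $s$ in $\sigma'$.

**Lemma 5.** *For all rankings $\sigma',\sigma''$ and real numbers $\ell_1,\dots,\ell_N$,*
$$\sum_s\frac{\delta_s}{\theta_s^2}\sum_{i\text{ crosses }s}(\ell_i-\ell_{\sigma'_s})^2\lesssim\mathbb E_A\big(\ell_{\sigma'(A)}-\ell_{\sigma''(A)}\big)^2 .$$

*Proof.* Relabel so that $\sigma'$ is the identity. Let $\pi_i$ be the rank of $i$ in $\sigma''$, and put $d(i,h)=(\ell_i-\ell_h)^2$. An *inversion* is a pair $a<g$ with $\pi_a>\pi_g$. The right side equals
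$$Q=\sum_{\text{inversions}}W(a,g)\,d(a,g),\qquad W(a,g)=\phi\big(\#\{e>a:\pi_e>\pi_g\}\big).$$
We use $d(i,h)\le2d(i,g)+2d(g,h)$, averaged over suitable $g$. We check that each inversion receives total coefficient $O(W)$, omitting the factors of $2$.

Only $s$ with $\delta_s>0$ matter. Let $v_s\le\min(s,N-s)$ be the number of experts crossing $s$ in each direction. For $k=2$, put $n_s=\infty$. For $k\ge3$, let $n_s$ be the least positive integer with $\delta_{s+n_s}<\delta_s/2$. Then $\phi(N-s-j)\ge\delta_s/2$ for $0\le j\le\min(n_s,N-s)$.

Convexity of the sequence $\delta$ gives $\delta_s/n_s\le2(\delta_s-\delta_{s+1})$. It follows that $1/n_s\le4k/(N-s)$, and so
$$v_s/n_s\le8\theta_s.\tag{10}$$
Call an inversion *$s$-good* if $W\ge\delta_s/2$. For a fixed inversion, telescoping gives
$$\sum_{s:\ s\text{-good}}\delta_s/n_s\le4W.\tag{11}$$

*Downward crossings.* We first prove the stronger bound
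$$\sum_{i<s<\pi_i}\frac{\delta_s}{\theta_s}\,d(i,s)\lesssim Q.\tag{12}$$
For such a pair, list $G=\{g>s:\pi_g<\min(\pi_i,\pi_s)\}$ by increasing $\pi_g$. If $g$ is its $j$th member, then $(i,g)$ and $(s,g)$ are inversions of weight at least $\phi(N-s-j)$. They are $s$-good when $j\le n_s$.

(a) Suppose $|G|\ge n_s$. Average over the first $n_s$ members. Each $(i,g)$ receives $O(W)$ by (11). Each $(s,g)$ receives at most $v_s\delta_s/(\theta_sn_s)$, which is $O(W)$ by (10).

(b) Suppose $|G|<n_s$ and $\pi_s<\pi_i$. Then $(i,s)$ is itself an $s$-good inversion, since its weight is at least $\phi(N-s-|G|)$.

(c) Suppose $|G|<n_s$ and $\pi_s>\pi_i$. Counting the experts with $\pi$-rank below $\pi_i$ gives
$$|G|=(\pi_i-s-1)+\#\{e\le s:\pi_e\ge\pi_i\}.$$
This is at least the number of pairs $(i,s')$ of type (c): the first term covers $s'>s$, and the second covers $s'\le s$. It is also at least the number of pairs $(i',s)$ of type (c): the first term covers $\pi_{i'}<\pi_i$, and the second covers the rest. Averaging over $G$ therefore puts $O(W)$ on each inversion. This proves (12).

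*Upward crossings.* Now let $\pi_i\le s<i$.

(d) Suppose $v_s\ge n_s$. Average over the $n_s$ smallest $a$ with $\pi_a>s$, all of which satisfy $a\le s$. For the $j$th such $a$, the inversion $(a,i)$ has weight at least $\phi(N-s-j)$, so (11) applies. The term $d(a,s)$ receives at most $v_s\delta_s/(\theta_s^2n_s)\le8\delta_s/\theta_s$, so (12) applies.

If $v_s<n_s$, every inversion $(a,g)$ with $a\le s$ and $\pi_g\le s$ has weight at least $\phi(N-s-v_s)$, and is $s$-good. Two cases remain.

(e) If $\pi_s>\pi_i$, then $(s,i)$ is such an inversion.

(f) If $\pi_s<\pi_i$, average over $G'=\{a<s:\pi_a>\pi_i\}$. Both $(a,s)$ and $(a,i)$ are $s$-good, and
$$|G'|=(s-\pi_i)+\#\{e>s:\pi_e\le\pi_i\}.$$
This is at least the number of pairs $(i,s')$ of type (f). The first term covers $s'<s$, and the second covers $s'\ge s$, with $e=i$ standing for $s'=s$. It is also at least the number of pairs $(i',s)$ of type (f), by separating $\pi_{i'}>\pi_i$ from $\pi_{i'}\le\pi_i$. Again each inversion receives $O(W)$. □

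### B. Proof of Theorem 1

Lemmas 1–3 give the lower bound. For the upper bound, let $\Delta_{t,k}$ be the expected regret at round $t$, given the past and $K=k$. Singleton rounds have zero regret.

Put $\ell_i=l(x^i,y)$. Let $\sigma',\sigma''$ be independent posterior samples, independent of $(\sigma,x,y)$, with ranks $r'_i,r''_i$. On $[\varepsilon,1-\varepsilon]$, the loss is $1$-strongly convex and $1/\varepsilon$-Lipschitz. Hence
$$\Delta_{t,k}\le\mathbb E\big[\ell_{\sigma''(A)}-\ell_{\sigma(A)}\big]-\frac{\varepsilon^2}4\,\mathbb E\big(\ell_{\sigma'(A)}-\ell_{\sigma''(A)}\big)^2.\tag{13}$$
The first term equals
$$\sum_s\delta_s\sum_i\mathbb E\Big[\big(\mathbf 1\{r''_i\le s\}-\mathbf 1\{r_i\le s\}\big)\big(\ell_i-\ell_{\sigma'_s}\big)\Big].\tag{14}$$
Subtracting $\ell_{\sigma'_s}$ is allowed because the differences of indicators sum to zero over $i$.

*Partitioning the ranks.* Let $n=m_0$ be the largest power of two not exceeding $N/k$. Let $m_j$ be the largest power of two with $c(m_j)\le c(m_{j-1})/2$, or $1$ if there is none. Stop at the first $J\ge1$ with $m_J=1$.

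The numbers $c(m_0),\dots,c(m_{J-1})$ decrease geometrically, and $c(m)>c(m_{j-1})/2$ for dyadic $m\in(m_j,m_{j-1}]$. Expanding $\ln(N/m_j)$ into increments gives
$$\begin{aligned}\sum_{j=1}^Jc(m_{j-1})\ln\frac N{m_j}&\le2c(n)\ln\frac Nn+2\sum_{j=1}^Jc(m_{j-1})\ln\frac{m_{j-1}}{m_j}\\&\lesssim c(n)\ln k+\sum_{m\le n}c(m).\end{aligned}\tag{15}$$

A *$j$-cell* is a dyadic interval of length $m_j$, intersected with $[N]$. Partition each of $[1,s]$ and $(s,N]$ into *pieces*. One outer piece is the part outside the $0$-cell of $s$. The other pieces are $j$-cells, for $1\le j\le J$, lying inside the $(j-1)$-cell of $s$.

*Changing measure.* Suppose $|f|\le\ln(1/\varepsilon)$ and $0<\eta\le1/\ln(1/\varepsilon)$. The variational formula for relative entropy, with $e^u\le1+u+u^2$ for $|u|\le1$, gives
$$|\mathbb E_{P_1}f-\mathbb E_{P_0}f|\le\eta^{-1}\mathrm{KL}(P_1\|P_0)+\eta\,\mathbb E_{P_0}f^2.\tag{16}$$
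Condition on $\sigma'$, and fix $i,s$ with $i\ne\sigma'_s$. Put $f=\ell_i-\ell_{\sigma'_s}$. Let $U$ be whichever of $[1,s]$ and $(s,N]$ does not contain $r'_i$. Up to sign, the expectation in (14) is
$$\sum_{\text{pieces }I\text{ of }U}\Pr(r_i\in I)\big(\mathbb E[f\mid r_i\in I]-\mathbb Ef\big).$$
Apply (16) with $\eta/\theta_s^2$ in place of $\eta$. Since $\sigma''$ is independent of $f$, the expectation is at most
$$\frac{\theta_s^2}\eta\sum_I\Pr(r_i\in I)\,D_{i\sigma'_s}(r_i\in I)+\frac\eta{\theta_s^2}\,\mathbb E\big[\mathbf 1\{i\text{ crosses }s\}f^2\big].$$
Take $\eta$ small, depending only on $\varepsilon$. By Lemma 5, the second terms, summed with weights $\delta_s$, are absorbed by the negative term in (13).

*Summing the information.* For $s$ in the $q$th $0$-cell, (9) gives $\delta_s\theta_s^2\lesssim(k/N)^2e^{-q/4}$.

A $j$-cell serves as a piece for at most $m_{j-1}$ thresholds $s$, and their experts $\sigma'_s$ are distinct. Apply (7), and then sum over experts and time by (8). Before weighting, the $j$-cells inside one $0$-cell contribute $O(c(m_{j-1})\,n\ln(N/m_j))$.

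Each outer piece of the $q$th $0$-cell serves at most $n$ thresholds and satisfies $|I|\ln(N/|I|)\lesssim qn\ln k$. For the suffix, this follows from $|I|\ln(N/|I|)\le N-|I|$. Using (15), we conclude that
$$\begin{aligned}\sum_t\mathbb E\Delta_{t,k}&\lesssim\frac{k^2n}{N^2}\sum_{q\ge1}e^{-q/4}\Big[q\,c(n)\ln k+\sum_{j}c(m_{j-1})\ln\frac N{m_j}\Big]\\&\lesssim\frac{Nk\ln k}{b(k)}+\frac kN\sum_{m\le N/k}c(m).\end{aligned}$$
Averaging over $K$ and applying Lemma 1 gives $V\lesssim F_1+F_2\lesssim F$. □

## VI. EXAMPLES

The ratio $b(u)/\mathbb E\min(K,u)$ is the mean of $K$ under weights proportional to $\min(K,u)$. It lies between $\bar k=\mathbb E[K\mid K\ge2]$ and $\mathbb EK^2/\mathbb EK$. Together with (2), this gives
$$N/\bar k\ \lesssim\ V(\Gamma)\ \lesssim\ (N/\bar k)\ln N.\tag{17}$$
Table I shows that both ends are attained. In its second row, $\bar k$ and $\mathbb EK^2/\mathbb EK$ are both of order $1+\rho N$. In its third row, $\mathbb E\min(K,u)\asymp1+\gamma u$ and $b(u)\asymp\gamma Nu$.

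**TABLE I. Minimax regret for three symmetric laws.**

| Awake set | Order of $V(\Gamma)$ |
|---|---|
| Exactly $k\ge2$ experts | $(N/k)\ln N$ |
| Each expert independently with probability $\rho$ | $\min(N,1/\rho)\ln N$ |
| Everyone with probability $\gamma\in[1/N,1/2]$, otherwise a random pair | $1/\gamma+\ln N$ |

By (17), a guarantee of the order $\ln N$ found in [1] requires $\bar k\gtrsim N/\ln N$. The third row, with $\gamma=1/\ln N$, attains this threshold. Independent availability at the same rate costs order $\ln^2N$.

For independent availability, we can also control the leading constant.

**Theorem 2.** *Let each expert be awake independently with probability $\rho>0$. An explicit rule, which knows neither $\rho$ nor $T$, has*
$$R_T\le\sum_{r=0}^{N-1}(1-\rho)^r\ln(N-r)\le\frac{\ln N}\rho$$
*on every fixed sequence with predictions in $(0,1)$. Conversely, for fixed $\varepsilon$ and $\rho N\to\infty$,*
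$$V(\Gamma)\ge\Big(1-\frac{H(\varepsilon)}{\ln2}-o(1)\Big)\frac{\ln(\rho N)}\rho .$$

*Proof.* For $S\subseteq[N]$, define a forecaster $f_S$ by downward recursion. It is active, and is charged, only when $E_t\not\subseteq S$. It is the uniform-prior Bayes mixture of one forecast for each $i\notin S$. That forecast is $x_t^i$ if $i$ is awake, and the prediction of $f_{S\cup\{i\}}$ otherwise. The rule follows $f_\emptyset$.

The total loss $L(f_S)$ exceeds that of each constituent by at most $\ln(N-|S|)$. The predictions of $f_{S\cup\{i\}}$ never depend on the availability of $i$. Therefore
$$\mathbb EL(f_S)\le\ln(N-|S|)+\rho\sum_tl(x_t^i,y_t)+(1-\rho)\,\mathbb EL(f_{S\cup\{i\}}).$$
Iterating along any ranking gives the upper bound.

For the lower bound, put $\mu=\rho N$. Make each expert good independently with probability $\gamma=(\ln\mu)/\mu$. Good experts vote $z$, and the others toss independent fair coins. Fix $\zeta\in(0,1)$, take $T=\lfloor(1-\zeta)\rho^{-1}\log_2\mu\rfloor$, and reveal $z$ after each round. A good expert is awake with probability at least $1-1/\mu$, so the comparator loses $H(\varepsilon)+o(1)$ per round.

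Given the past, experts are independently good with probabilities $\pi_i\le\min(1,\gamma2^{n_i})$, where $n_i$ counts their past awake rounds. A Chernoff bound shows that $n_i\le(1-\zeta/2)\log_2\mu$, except with probability polynomially small in $\mu$. Thus, uniformly in $t\le T$,
$$\mathbb E\sum_{i\in E_t}\pi_i^2=\mu\gamma\,\mathbb E[\pi_1\mid1\text{ is good}]=o(1).$$
Given the past and the current $z$, the votes have $\chi^2$ divergence $\prod_{i\in E_t}(1+\pi_i^2)-1$ from fair coins. This tends to zero in probability, so every algorithm loses at least $\ln2-o(1)$ per round. Sum over the rounds and let $\zeta\to0$. □

When $\rho=N^{-o(1)}$, the ratio of these two bounds tends to $1$ as $N\to\infty$ and then $\varepsilon\to0$.

## VII. CONCLUSION

For i.i.d. symmetric availability independent of the data, and predictions in $[\varepsilon,1-\varepsilon]$, the integral (1) is the best order of horizon-independent regret that can replace the $\ln N$ of [1]. Binary i.i.d. experts are already as hard, up to constants, as arbitrary fixed sequences.

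Our sorting examples use very long horizons, and we have not determined the minimax regret at each fixed $T$. The general upper bound is nonconstructive, and the rule of Theorem 2 takes time exponential in $N$. We also do not know whether the constants in Theorem 1 stay bounded as $\varepsilon\to0$.
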